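# Kelly or Least Squares: Characterizing Distribution-Free Bias Corrections in Data-Driven Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Optimizer's Information Criterion (OIC) removes the first-order optimism of an in-sample objective value, at the price of estimating a Hessian and a gradient covariance. Akaike's two criteria, AIC and the final prediction error, need neither. We ask which stochastic programs admit a correction of this simpler kind: one that uses only the optimal decision and the optimal value, and is valid under every data distribution. For smooth costs whose gradients satisfy no cubic equation, we show that there are exactly two families, up to local reparametrization. The first consists of separable weighted log-optimal (Kelly) portfolio problems, and the second of regularized least-squares problems for a mean. The corrections they admit are, respectively, the analogues of Akaike's two criteria. In particular, in this class of costs, AIC survives arbitrary misspecification only for products of mixture families. The list cannot be enlarged by replacing empirical optimization with any other consistent procedure.

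## 1. Introduction

Consider the stochastic program $\min_{x\in\mathcal X}\mathbb E_{\mathbb P}[h(x;\xi)]$, where the cost $h$ is known and $\mathbb P$ is observed through an i.i.d. sample $\xi_1,\dots,\xi_n$. A decision rule $x^*(\theta)$, $\theta\in\Theta\subset\mathbb R^d$, is fitted to the sample. Write $\ell(\theta;\xi)=h(x^*(\theta);\xi)$. The true and in-sample performance of the fitted parameter $\hat\theta$ are

$$A=\mathbb E\,\mathbb E_{\mathbb P}[\ell(\hat\theta;\xi)],\qquad \hat A_o=\frac1n\sum_{i=1}^n\ell(\hat\theta;\xi_i).$$

The gap $A-\mathbb E[\hat A_o]$ is the Optimizer's Curse. Iyengar, Lam and Wang (2023) compute its leading term for a wide range of procedures and estimate that term with OIC. For sample average approximation (SAA), their formula takes the form found by Takeuchi (1976):

$$A-\mathbb E[\hat A_o]=\frac{\kappa(\mathbb P)}{n}+o\Big(\frac1n\Big),\qquad \kappa(\mathbb P)=\operatorname{Tr}[I_{\mathbb P}^{-1}J_{\mathbb P}].\tag{1}$$

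Here $I_{\mathbb P}$ and $J_{\mathbb P}$ are the mean Hessian and the gradient covariance of $\ell$ at the population optimum.

OIC generalizes AIC (Akaike 1974), but it loses one of AIC's main attractions. The AIC correction $d/n$ can be applied by someone who never sees the data. The same is true of the final prediction error (FPE; Akaike 1969), which for a fitted mean multiplies $\hat A_o$ by $(n+1)/(n-1)$. OIC requires per-sample derivatives and a Hessian inversion, which Iyengar et al. (2023) identify as its main cost and as a source of instability.

The classical route from (1) to a simple formula is to assume that $\mathbb P$ lies in a model. In data-driven optimization we know the cost but usually have no trusted model. We therefore ask:

> *For which costs can the Optimizer's Curse be corrected from the solver's output $(\hat\theta,\hat A_o)$ alone, whatever the distribution?*

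### 1.1. Our Contributions

We answer this question for smooth costs under a richness condition on the gradients (Theorem 1). The coefficient $\kappa(\mathbb P)$ is a function of the optimal decision and optimal value if and only if the problem is a separable weighted Kelly problem or a regularized least-squares problem. The theorem holds in every dimension. It assumes neither convexity of the cost nor any regularity of the correction formula. It also identifies the costs with a constant penalty and the likelihoods for which AIC is valid under every misspecification, and it rules out every non-logarithmic utility (Corollaries 1–3).

We then give two extensions. First, every consistent procedure has the first-order bias (1) on average over nearby distributions (Theorem 2). No convergence rate or asymptotic linearity is needed. Hence no consistent procedure admits an output-based correction outside the two families. Second, we allow arbitrary further averages to be reported. Unless they constrain the gradient covariance, only Kelly problems can be corrected (Theorem 3).

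Section 4 discusses related work and the limits of these results. Proofs are in the Appendices.

### 1.2. Comparison with Benchmark Criteria

Table 1 summarizes the answer.

**Table 1.** Costs for which each kind of correction is valid under all regular distributions, given Assumptions 1 and 2.

| Correction | Prototype | Uses per-sample derivatives | Valid for |
|---|---|---|---|
| $c/n$ | AIC | No | exactly the Kelly type with constant weights |
| $c(\hat\theta)/n$ | | No | exactly the Kelly type |
| $c(\hat\theta,\hat A_o)/n$ | FPE | No | exactly the Kelly and least-squares types |
| $\operatorname{Tr}[\hat I^{-1}\hat J]/n$ | OIC | Yes | all costs |

To see how much the output can hide, take the exponential-utility cost $\ell(\theta;\xi)=e^{-\xi\theta}$ on $\Theta=[-1,1]$. For an integer $k\ge1$ let $\epsilon_k=1/(5(2^k-1)^2)$. Let $\mathbb P_k$ put mass $\epsilon_k$ at $-k$, mass $4^k\epsilon_k$ at $k$, and the rest at $0$. Every $\mathbb P_k$ has optimal decision $\log2$ and optimal value $4/5$, yet $\kappa(\mathbb P_k)=(2^k+2^{-k})/2$ is unbounded. For the logarithmic cost $-\log(1+\xi\theta)$, in contrast, $\kappa=1$ at every nondegenerate interior optimum.

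**Notation.** $\mathbb S$ is the space of symmetric $d\times d$ matrices, with $\langle X,Y\rangle=\operatorname{Tr}[XY]$. For a subspace $E$, $\mathbb S(E)$ consists of the matrices in $\mathbb S$ with range in $E$. The identity is $\mathrm{Id}$ and the pseudo-inverse of $X$ is $X^\dagger$. We write $g=\nabla_\theta\ell$ and $H=\nabla^2_{\theta\theta}\ell$. A *measure* $\mu$ is a finitely supported signed measure on the scenario set $\Xi$, and $\mu[f]=\int f\,d\mu$. Smooth means $C^\infty$.

## 2. Main Results

**Assumption 1 (Smoothness of Cost Function).** $\Theta$ is compact. For every $\xi\in\Xi$, the function $\ell(\cdot;\xi)$ is continuous on $\Theta$ and smooth on its interior.

**Definition 1 (Regular Distributions).** $\mathcal P$ is the set of finitely supported distributions $\mathbb P$ on $\Xi$ such that $\mathbb E_{\mathbb P}[\ell(\cdot;\xi)]$ has a unique minimizer $\theta_{\mathbb P}$, this minimizer is interior, and at $\theta_{\mathbb P}$,

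$$I_{\mathbb P}=\mathbb E_{\mathbb P}[H]\succ0,\qquad J_{\mathbb P}=\mathbb E_{\mathbb P}[gg^\top]\succ0.$$

The optimal value is $z_{\mathbb P}$, and $U=\{\theta_{\mathbb P}:\mathbb P\in\mathcal P\}$ is the set of attainable optima.

The set $U$ is open (Lemma EC.1). Using only finitely supported distributions strengthens our necessity results, since a correction valid on a larger class is valid on $\mathcal P$.

**Assumption 2 (Richness of Scenarios).** For every $\theta\in U$, no nonzero polynomial of degree at most three vanishes on $\{g(\theta;\xi):\xi\in\Xi\}$.

This holds whenever the set of gradients has an interior point. When $d=1$, it says that the gradient takes at least four values. Example 3 shows that "three" cannot be replaced by "two".

Both $\kappa$ and Assumption 2 are invariant under smooth changes of the parameter, so we describe the two families up to such changes. Coordinates and their domains never depend on $\xi$.

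**Definition 2 (Kelly and Least-Squares Types).** Let $\theta_0\in U$.

(a) The cost is of *Kelly type* at $\theta_0$ if there are local coordinates $y=(y_1,\dots,y_K)$, $y_k\in\mathbb R^{d_k}$, centered at $\theta_0$, in which $\ell=\ell_0(\xi)+\sum_{k=1}^K\ell_k(y_k;\xi)$, where

$$\ell_k(y_k;\xi)=\begin{cases}-c_k\log\big(1+t_k(\xi)^\top y_k\big),& d_k\ge2,\\[4pt] -\displaystyle\int_0^{y_k}c_k(s)\frac{t_k(\xi)}{1+t_k(\xi)s}\,ds,& d_k=1.\end{cases}$$

Here $t_k:\Xi\to\mathbb R^{d_k}$ and $1+t_k(\xi)^\top y_k>0$. The weight $c_k$ is a positive constant when $d_k\ge2$ and a positive smooth function when $d_k=1$.

(b) The cost is of *least-squares type* at $\theta_0$ if there are local coordinates $y$ in which

$$\ell=\sigma\|y-t(\xi)\|^2+R(y),\qquad \nabla^2_{yy}\ell=2\rho(y)\,\mathrm{Id},$$

where $t:\Xi\to\mathbb R^d$, $\sigma\in\{-1,1\}$ and $\rho>0$.

A scalar Kelly block with constant weight is again $-c_k\log(1+t_ky_k)$. In (b), symmetry of third derivatives forces $\rho$ to be constant when $d\ge2$, so $R$ is then a multiple of $\|y\|^2$ plus an affine function.

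**Theorem 1 (Classification of Output-Based Corrections).** *Under Assumptions 1 and 2, the following are equivalent.*

*(a) There is a function $c$ such that $\kappa(\mathbb P)=c(\theta_{\mathbb P},z_{\mathbb P})$ for all $\mathbb P\in\mathcal P$.*

*(b) On each connected component of $U$, the cost is either of Kelly type at every point or of least-squares type at every point.*

*In the coordinates of Definition 2, the two corrections are*

$$c(y,z)=\sum_{k=1}^K d_k\,c_k(y_k)\qquad\text{and}\qquad c(y,z)=\frac{2}{\rho(y)}\Big(\sigma\big(z-R(y)\big)-\tfrac14\|\nabla R(y)\|^2\Big).\tag{2}$$

The formulas (2) give $\kappa(\mathbb P)$ at a nondegenerate optimum in $U$ under any distribution with the required moments, finitely supported or not.

**Example 1 (Log-Optimal Portfolio).** Let $h(x;\xi)=-\log(x^\top\xi)$, with gross returns $\xi\in(0,\infty)^{d+1}$ and $x$ in the simplex (Kelly 1956). This cost is of Kelly type with one block of weight one. The criterion is $\hat A_o+d/n$, which is AIC.

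**Example 2 (Mean Estimation).** Let $\ell=\|\theta-\xi\|^2$. Then $c=2z$. The criterion $(1+2/n)\hat A_o$ is FPE up to $O(n^{-2})$.

**Corollary 1 (Penalties That Ignore the Objective Value).** *Under Assumptions 1 and 2, $\kappa(\mathbb P)$ is a function of $\theta_{\mathbb P}$ if and only if the cost is of Kelly type throughout $U$. It equals a constant $c$ if and only if, in addition, all weights are constant and $\sum_kd_kc_k=c$.*

We now outline the proof of Theorem 1. The first step reweights scenarios while keeping the optimal decision fixed. This turns (a) into a differential equation that all scenarios share.

**Lemma 1 (Quadratic Relations).** *Suppose Assumptions 1 and 2 and statement (a) hold. For each $\theta\in U$ there are unique linear maps $S:\mathbb S\to\mathbb S$ and $\Gamma:\mathbb R^d\to\mathbb S$, and a unique $M\in\mathbb S$, all smooth in $\theta$, such that*

$$H=S(gg^\top)+\Gamma(g)+M\qquad\text{for all }\xi\in\Xi.\tag{3}$$

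*Moreover, there is $J_0\succ0$ with $S(J_0)+M\succ0$ for which one of the following holds.*

*(K) $M=0$, and $\operatorname{Tr}[S(J)^{-1}J]$ is constant for $J$ near $J_0$.*

*(L) $M\ne0$, and there are $G\in\mathbb S$, $b\in\mathbb R^d$ and $a\in\mathbb R$ with $\langle G,J_0\rangle\neq0$ and*

$$\ell=g^\top Gg+b^\top g+a\qquad\text{for all }\xi\in\Xi.\tag{4}$$

*For $(m,J)$ near $(1,J_0)$, the quantity $\operatorname{Tr}[(S(J)+mM)^{-1}J]$ depends only on $\langle G,J\rangle/m$.*

Case (L) leads to least squares. Case (K) is harder, because it imposes a single scalar equation on $S$, and this equation has many solutions. One is $S(J)=\operatorname{Tr}[J]\,\mathrm{Id}$. Another sends $J$ to the solution $X$ of a Lyapunov equation $BX+XB^\top=J$. These solutions are eliminated by the symmetry of the third derivatives of $\ell$. Put

$$Q(g,g')=S\big(\tfrac12(gg'^\top+g'g^\top)\big),\qquad Q(g)=Q(g,g).$$

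**Lemma 2 (Algebraic Rigidity).** *Let $S:\mathbb S\to\mathbb S$ be linear, with $S(J_0)=\mathrm{Id}$ for some $J_0\succ0$. Suppose that:*

*(i) $\operatorname{Tr}[S(J)^{-1}J]$ is constant near $J_0$;*

*(ii) for every $g\in\mathbb R^d$, the form $T(u,v,w)=v^\top Q\big(g,Q(g)u\big)w$ is symmetric in $(u,v,w)$.*

*Then $S(J)=\sum_kc_k^{-1}\Pi_kJ\Pi_k$ for some constants $c_k>0$ and orthogonal projections $\Pi_k$ that sum to $\mathrm{Id}$.*

The remaining compatibility conditions of (3) provide coordinates in which $\Gamma=0$ and the $\Pi_k$ are constant. Integrating (3) then gives the Kelly form.

### 2.1. Unpacking the Classification

For likelihoods, normalization forces all weights to equal one.

**Corollary 2 (AIC under Arbitrary Misspecification).** *Let $\ell=-\log p_\theta$ for an identifiable family of positive densities that satisfies Assumptions 1 and 2. Then $\kappa$ is constant on $\mathcal P$ if and only if, near each point of $U$ and in suitable coordinates,*

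$$p_y(\xi)=p_0(\xi)\prod_{k=1}^K\big(1+t_k(\xi)^\top y_k\big).$$

*In that case the constant is $d$.*

With one block, this is a mixture family with known components. With several blocks, $J_{\mathbb P}$ can have nonzero off-diagonal blocks. AIC is then valid even though the information matrix equality $I_{\mathbb P}=J_{\mathbb P}$ fails.

Relation (3) also gives a quick test: the Hessian must be a polynomial of degree at most two in the gradient. Random-design regression, $\ell=(v-w^\top\theta)^2$, fails the test. At zero residual its gradient vanishes, while its Hessian $2ww^\top$ varies. The same test settles expected-utility portfolios.

**Corollary 3 (Expected Utility).** *Let $\ell=-u(\xi^\top\theta)+R(\theta)$ satisfy Assumption 1, with $u$ smooth and $u'(0)>0>u''(0)$. Suppose $\Xi\subset\mathbb R^d$ contains a neighborhood of $0$ and $\mathcal P\neq\emptyset$. If Theorem 1(a) holds, then near $0$ the function $u$ has the form $u(w)=\alpha\log(w+\beta)+\gamma$.*

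Thus the exponential-utility portfolio in Example 1 of Iyengar et al. (2023) has no output-based correction, whatever its ridge weight.

**Example 3 (Sharpness of Assumption 2).** Let $\Xi=\{-1,0,1\}$, $\Theta=[-1,1]$ and $\ell=(\theta-\xi)^2+\xi^2\theta^2$. At each interior $\theta$ the gradient takes three distinct values, so no nonzero quadratic vanishes on them. At the optimum,

$$\mathbb E[\xi^2]=\frac{z+\theta^2}{1-\theta^2},\qquad \mathbb E[\xi]=\theta\,(1+\mathbb E[\xi^2]).$$

The output therefore determines $\mathbb P$, and Theorem 1(a) holds. However, $H=2+g^2/2$ at $\theta=0$. In any coordinates, the Kelly type has $M=0$ in (3) and the least-squares type has $S=0$. So this cost is of neither type.

## 3. Generalizations

Since $\ell$ is an arbitrary composite cost, Theorem 1 covers integrated estimation-and-optimization and end-to-end rules. It covers contextual problems by including the covariate in $\xi$. It covers a fixed regularizer by including the regularizer in $\ell$, which does not change $A-\mathbb E[\hat A_o]$. We next vary the procedure and the reported information.

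### 3.1. General Consistent Procedures

A *procedure* is any sequence $\hat\theta_n\in\Theta$ of functions of the sample and an independent random seed. It is *consistent* if $\hat\theta_n\to\theta_{\mathbb P}$ in probability for every $\mathbb P\in\mathcal P$. Robust, regularized, early-stopped and subsampled methods are all allowed, provided they converge. Write $\mathrm{Bias}_n(\mathbb P)=A-\mathbb E[\hat A_o]$. For a finite set $F\subset\Xi$, let $\mathcal P_F$ consist of the members of $\mathcal P$ with support $F$. This is an open subset of the simplex.

**Theorem 2 (Invariance of the Optimizer's Curse).** *Suppose Assumption 1 holds. Fix a consistent procedure and a finite set $F$.*

*(i) For every smooth, compactly supported function $\pi$ on $\mathcal P_F$,*

$$\int n\,\mathrm{Bias}_n(p)\,\pi(p)\,dp\longrightarrow\int\kappa(p)\,\pi(p)\,dp.$$

*(ii) If $n\,\mathrm{Bias}_n$ converges pointwise on $\mathcal P_F$ to a continuous function, that function is $\kappa$.*

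*(iii) For SAA, $n\,\mathrm{Bias}_n(\mathbb P)\to\kappa(\mathbb P)$ for every $\mathbb P\in\mathcal P$.*

Part (iii) is the expansion (1). We include its short proof for finite support.

**Corollary 4 (No Other Procedure Helps).** *Suppose Assumptions 1 and 2 hold, and let $c$ be continuous on $\Theta\times\mathbb R$. There is a consistent procedure with*

$$\mathbb E\Big[\hat A_o+\frac{c(\hat\theta_n,\hat A_o)}{n}\Big]=A+o\Big(\frac1n\Big)\qquad\text{for every }\mathbb P\in\mathcal P$$

*if and only if $\kappa(\mathbb P)=c(\theta_{\mathbb P},z_{\mathbb P})$ on $\mathcal P$. In that case SAA is such a procedure, and the cost is as in Theorem 1(b).*

No uniformity in $\mathbb P$ is required. Consistency, on the other hand, is essential.

**Example 4 (A Constant Penalty without Consistency).** Take any cost satisfying Assumption 1 and any $\mathbb P_0\in\mathcal P$, with optimum $\theta_0$. Define

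$$\psi(\theta;\xi)=e^{\ell(\theta;\xi)-\ell(\theta_0;\xi)}g(\theta_0;\xi).$$

The Jacobian of $\psi$ is $\psi g^\top$, whose mean at $(\theta_0,\mathbb P_0)$ is $J_{\mathbb P_0}\succ0$. For $\mathbb P$ near $\mathbb P_0$, the equation $\mathbb E_{\mathbb P}[\psi]=0$ therefore defines a decision with influence function $\mathrm{IF}=-\mathbb E[\psi g^\top]^{-1}\psi$. The general OIC coefficient $-\mathbb E[g^\top\mathrm{IF}]$ of this rule is identically $d$. The rule is optimal at $\mathbb P_0$, but in general not at nearby distributions.

### 3.2. General Reports

Suppose a family $\mathcal F_\theta$ of real functions on $\Xi$, possibly infinite, is specified for each $\theta$. The *report* of $\mathbb P$ consists of $\theta_{\mathbb P}$ and the averages $\mathbb E_{\mathbb P}[f]$ for $f\in\mathcal F_{\theta_{\mathbb P}}$. Theorem 1 concerns $\mathcal F_\theta=\{\ell(\theta;\cdot)\}$.

**Definition 3 (Blind Reports).** A report is *blind* at $\theta$ if, for every $\Delta\in\mathbb S$, some measure $\mu$ annihilates $1$, $g(\theta;\cdot)$ and $\mathcal F_\theta$ and has $\mu[gg^\top]=\Delta$.

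In words, the gradient covariance can be moved in any direction without changing the report. By Assumption 2, the decision alone is a blind report.

**Theorem 3 (Corrections from Blind Reports).** *Suppose Assumptions 1 and 2 hold and the report is blind at every point of $U$. Then $\kappa$ is a function of the report if and only if the cost is of Kelly type throughout $U$.*

This explains why Theorem 1 has two families. Kelly problems need no measurement of the gradient noise. Least-squares problems do need one, and their optimal value supplies it.

## 4. Comparison with Existing Results

### 4.1. Dedicated Bias Formulas

Earlier work derives the correction from the cost. Takeuchi (1976), Konishi and Kitagawa (1996), Lv and Liu (2014) and Iyengar et al. (2023) give trace or influence-function formulas, and Naganuma et al. (2026) study Takeuchi's criterion for deep networks. The usual reduction to a parameter count relies on correct specification, through the information matrix equality (White 1982). Simple corrections for mean-variance portfolios (Kan and Zhou 2007, Paulsen and Söhl 2020) are derived in Gaussian models.

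The sufficiency half of Theorem 1 is elementary, and its main instances are known. The closest result is that of Kardaras, Koo and Ruf (2022). They show, in continuous time, that the growth lost by estimating the growth-optimal portfolio depends only on the number of funds. The identity $H=gg^\top$ for logarithms of affine functions underlies dual likelihood (Mykland 1995) and the flatness of mixture families (Amari and Nagaoka 2000). The free weight in a scalar block is an instance of Osband's principle (see Gneiting 2011). Our contribution is necessity, for which we know of no earlier result.

### 4.2. Impossibility Results and Proof Techniques

Lam (2026) and Lam and Wang (2026) limit how much modifications of SAA can improve true performance. Theorem 2 concerns the evaluation bias instead. Its proof combines a covariance identity (see Efron 2004) with integration by parts against a prior. This device comes from fingerprinting and score-attack lower bounds in differential privacy (Bun, Steinke and Ullman 2017; Cai, Wang and Zhang 2023). We use it to identify the exact constant, and add a Baire category argument to dispense with uniformity.

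The first step in the proof of Lemma 2 follows the observation that a linear space of symmetric matrices with a linear set of inverses is a Jordan algebra (Seely 1971, Jensen 1988). We do not use the classification of Jordan algebras.

### 4.3. Managerial Implications and Scope

A decision and its backtested value are often all that an outside reviewer receives. For a log-optimal portfolio they suffice: an interior optimum over $d+1$ assets overstates expected log growth by $d/n$ to first order, with no model for the returns. For the costs outside the two families, a reviewer needs more information, such as the matrices in OIC, or must assume a model.

The results have limits. They concern smooth costs, interior optima and fixed dimension, and the normal forms are local. They do not classify costs whose gradients lie on a quadric or a cubic, such as the Gaussian location-scale likelihood. Nor do they classify inconsistent rules, such as misspecified estimate-then-optimize.

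Richer reports that are not blind admit further examples. For $h=-x^\top\xi$ with $x$ and $\xi$ on a unit sphere, $\kappa=(1-\mathbb E[h^2])/(-\mathbb E[h])$. Classifying the costs that can be corrected from the whole distribution of in-sample costs remains open.

# Appendices

## EC.1. Proofs in Section 2

### EC.1.1. Technical Lemmas

We use two facts of linear algebra. If every measure that annihilates $f_1,\dots,f_r$ also annihilates $f$, then $f$ is a linear combination of $f_1,\dots,f_r$. If $f_1,\dots,f_r$ are linearly independent, their integrals can be prescribed arbitrarily by measures on one finite set.

**Lemma EC.1.** *Let $\mathbb P\in\mathcal P$, and let $F$ be a finite set containing its support.*

*(i) Every distribution $\mathbb P'$ on $F$ close enough to $\mathbb P$ lies in $\mathcal P$. Its optimum is its only critical point in a fixed neighborhood of $\theta_{\mathbb P}$, and is a smooth function of the weights.*

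*(ii) Some $\mathbb P'\in\mathcal P$ has support $F$ and $\theta_{\mathbb P'}=\theta_{\mathbb P}$.*

*(iii) $U$ is open.*

*Proof.* (i) As $\mathbb P'\to\mathbb P$, the objectives converge uniformly on $\Theta$ and in $C^2$ near $\theta_{\mathbb P}$. All minimizers therefore eventually lie in a ball on which the objective is strongly convex. Smoothness follows from the implicit function theorem, and $I_{\mathbb P'},J_{\mathbb P'}\succ0$ by continuity.

(ii) Since $J_{\mathbb P}\succ0$, the gradients on the support of $\mathbb P$ span $\mathbb R^d$. Add a small mass to each point of $F$. Cancel the resulting mean gradient by a small change of the original weights, normalize, and apply (i).

(iii) In the same way, a small change of the weights cancels the mean gradient at any $\theta$ near $\theta_{\mathbb P}$. Apply (i). ∎

**Lemma EC.2.** *If $I,J\succ0$, $X\in\mathbb S$, and $s\mapsto\operatorname{Tr}[(I+sX)^{-1}J]$ is constant near $0$, then $X=0$.*

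*Proof.* The second derivative at $0$ is $2\|I^{-1/2}XI^{-1}J^{1/2}\|_F^2$. ∎

**Lemma EC.3.** *If a report determines $\kappa$ and is blind at $\theta\in U$, then (3) and (K) hold at $\theta$.*

*Proof.* Choose the measures $\mu_\Delta$ of Definition 3 to depend linearly on $\Delta$. They are then supported in one finite set $F_0$. Define $S(\Delta)=\mu_\Delta[H]$.

Let $\mathbb P\in\mathcal P$ have optimum $\theta$ and support containing $F_0$. For small $\Delta$, the distribution $\mathbb P+\mu_\Delta$ lies in $\mathcal P$ and has the same report as $\mathbb P$. Hence

$$\operatorname{Tr}[(I_{\mathbb P}+S(\Delta))^{-1}(J_{\mathbb P}+\Delta)]=\kappa(\mathbb P).\tag{EC.1}$$

For $\Delta=rJ_{\mathbb P}$, the left side equals

$$\operatorname{Tr}\Big[\Big(I_{\mathbb P}+\tfrac{r}{1+r}\big(S(J_{\mathbb P})-I_{\mathbb P}\big)\Big)^{-1}J_{\mathbb P}\Big].$$

Lemma EC.2 gives $I_{\mathbb P}=S(J_{\mathbb P})$. Now (EC.1) is the trace condition in (K), with $J_0=J_{\mathbb P}$.

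Let $\mu$ be any measure with $\mu[g]=0$. By Lemma EC.1(ii), we may take the support of $\mathbb P$ to contain that of $\mu$. The identity $I=S(J)$ holds for $\mathbb P$ and for the normalization of $\mathbb P+r\mu$ when $r$ is small. Hence $\mu[H-S(gg^\top)]=0$. So $H-S(gg^\top)$ is a linear function of $g$, which is (3) with $M=0$. ∎

### EC.1.2. Proof of Lemma 1

Fix $\theta\in U$. If the report $\{\ell(\theta;\cdot)\}$ is blind at $\theta$, apply Lemma EC.3.

Otherwise there is $G\ne0$ such that $\mu[g^\top Gg]=0$ for every $\mu$ annihilating $1$, $g$ and $\ell$. Thus $g^\top Gg$ is a linear combination of these functions. By Assumption 2 the coefficient of $\ell$ is nonzero, so (4) holds after rescaling $G$.

Suppose $\mu$ annihilates $1$, $g$ and $gg^\top$. By (4) it also annihilates $\ell$. Take $\mathbb P\in\mathcal P$ with optimum $\theta$ and support containing that of $\mu$. For small $r$, the distribution $\mathbb P+r\mu$ has the same output and the same $J$ as $\mathbb P$. Lemma EC.2 gives $\mu[H]=0$. This proves (3).

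By Assumption 2, the integrals of $1$, $g$ and $gg^\top$ can be prescribed freely. Take $\mathbb P$ with optimum $\theta$ and sufficiently large support, and put $J_0=J_{\mathbb P}$. For every $(m,J)$ near $(1,J_0)$ there is a positive measure near $\mathbb P$ whose integrals of $1$, $g$, $gg^\top$ are $m$, $0$, $J$. Applying (a) to its normalization gives

$$\operatorname{Tr}[(S(J)+mM)^{-1}J]=c\big(\theta,\;a+\langle G,J\rangle/m\big).$$

After moving $J_0$ slightly, we may assume $\langle G,J_0\rangle\ne0$. If $M\neq0$, this is (L). If $M=0$, the choice $m=\langle G,J\rangle/\langle G,J_0\rangle$ gives (K).

Finally, choose finitely many scenarios at which the monomials of degree at most two in $g$ form an invertible matrix. The matrix stays invertible near $\theta$. Hence the coefficients in (3) are unique and smooth. The same holds for the coefficients in (4) on the open set $\{M\ne0\}$. ∎

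### EC.1.3. Proof of Lemma 2

**Step 1: The range of $S$ is a Jordan algebra.** Let $\mathcal A=S(\mathbb S)$. Take $X=S(Y)$ and $\Delta\in\ker S$. In (i) at $J_0+rY+s\Delta$, the coefficient of $s$ gives $\operatorname{Tr}[(\mathrm{Id}+rX)^{-1}\Delta]=0$. So every power of $X$ is orthogonal to $\ker S$.

The first power and a dimension count give $\mathcal A=(\ker S)^\perp$. Hence $\mathcal A$ contains every polynomial in each of its elements, including spectral projections and pseudo-inverses. By polarization it contains $X\circ Y=(XY+YX)/2$ for $X,Y\in\mathcal A$. It therefore also contains $XYX=2X\circ(X\circ Y)-X^2\circ Y$.

The map $S$ restricts to a bijection of $\mathcal A$. Let $\Lambda$ be its inverse. Then $\Lambda(S(J))$ is the orthogonal projection of $J$ onto $\mathcal A$. By (i), $\operatorname{Tr}[X^{-1}\Lambda(X)]$ is constant for $X\in\mathcal A$ near $\mathrm{Id}$. Being a rational function, it is constant on all invertible $X\in\mathcal A$.

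We claim that

$$\langle Y,\Lambda(X)\rangle=0\qquad\text{whenever }X,Y\in\mathcal A\text{ and }XY=0.\tag{EC.2}$$

Let $\Pi\in\mathcal A$ be the projection onto $\ker X$. For all but finitely many $s$, the matrix $Y_s=Y+s\Pi$ is invertible on $\ker X$. Then $X+rY_s^\dagger$ has inverse $X^\dagger+Y_s/r$. The coefficient of $1/r$ in the constant trace gives $\langle Y_s,\Lambda(X)\rangle=0$. This expression is affine in $s$, so (EC.2) follows.

**Step 2: Minimal projections in $\mathcal A$ have rank one.** Fix $g$, and let $\Pi$ be the projection onto $\ker Q(g)$. By (EC.2),

$$g^\top\Pi g=\langle\Pi,\Lambda(Q(g))\rangle=0.$$

So $g=Q(g)u_0$ for some $u_0$. Writing $T_u=Q(g,Q(g)u)\in\mathcal A$, we obtain $T_{u_0}=Q(g)$.

Now let $\Pi$ be a minimal nonzero projection in $\mathcal A$, and suppose its rank is at least two. For every $X\in\mathcal A$, the matrix $\Pi X\Pi$ is a multiple of $\Pi$, since otherwise it would have a smaller spectral projection. So $\Pi T_u\Pi=(a^\top u)\Pi$ for some vector $a$.

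For a nonzero $v$ in the range of $\Pi$, condition (ii) gives

$$w^\top\Pi T_vu=w^\top\Pi T_uv=(a^\top u)(w^\top v)\qquad\text{for all }u,w.$$

Thus $\Pi T_v=va^\top$, and $\Pi T_v^2\Pi=\|a\|^2vv^\top$. This matrix must be a multiple of $\Pi$, which forces $a=0$. Hence $\Pi Q(g)\Pi=0$ for every $g$. This is impossible, because the matrices $Q(g)$ span $\mathcal A$ and $\mathrm{Id}\in\mathcal A$.

**Step 3: Block structure.** Let $\mathcal V=\{v:vv^\top\in\mathcal A\}$. If $v\in\mathcal V$, the subspace $\mathcal Av$ lies in $\mathcal V$, because $(Xv)(Xv)^\top=X(vv^\top)X$.

Let $E$ be a maximal subspace contained in $\mathcal V$. It is nonzero by Step 2, and $\mathbb S(E)\subset\mathcal A$. For nonzero $v\in E$ we have $E\subset\mathcal Av\subset\mathcal V$, so $\mathcal Av=E$. Thus $E$ is invariant under $\mathcal A$, and so is $E^\perp$. Repeating the argument on $E^\perp$ yields an orthogonal decomposition $\mathbb R^d=\bigoplus_kE_k$ with $\mathcal A=\bigoplus_k\mathbb S(E_k)$.

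Let $\Pi_k$ be the projection onto $E_k$. Then $\Lambda(S(J))=\sum_k\Pi_kJ\Pi_k$. By (EC.2), $\Lambda$ preserves each $\mathbb S(E_k)$. In particular, $\Lambda(\Pi_k)=\Pi_kJ_0\Pi_k$, which is positive definite on $E_k$.

**Step 4: $\Lambda$ is a positive scalar on each block.** This is clear if $\dim E_k=1$. Otherwise we work inside $E_k$.

By (EC.2), the polynomial $f(v,w)=w^\top\Lambda(vv^\top)w$ vanishes whenever $v^\top w=0$. Divide $v_1^2f$ by $v^\top w$ as a polynomial in $w_1$. The remainder does not involve $w_1$ and vanishes whenever $v_1\ne0$, so it is zero. Since $v_1$ does not divide $v^\top w$, it follows that $v^\top w$ divides $f$. The quotient is bilinear, so $f=2(v^\top w)(w^\top Bv)$ for some matrix $B$. That is,

$$\Lambda(X)=BX+XB^\top,\qquad B+B^\top\succ0.$$

All eigenvalues of $B$ have positive real part. Extend all multilinear identities to complex vectors, without conjugation. Choose $q\neq0$ with $B^\top q=\beta q$, and put $C=(B+\beta\,\mathrm{Id})^{-1}$. Then $q^\top C=q^\top/(2\beta)$.

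Multiplying $BQ(g,w)+Q(g,w)B^\top=(gw^\top+wg^\top)/2$ on the right by $q$ gives

$$Q(g,w)q=\tfrac12C\big((w^\top q)g+(g^\top q)w\big).$$

In particular, $Q(g)q=(g^\top q)Cg$ and $q^\top Q(g,w)q=(g^\top q)(w^\top q)/(2\beta)$. Therefore

$$T(u,q,q)=(g^\top q)^2\,u^\top\frac{C}{2\beta}\,g,\qquad T(q,u,q)=\tfrac12(g^\top q)^2\,u^\top\Big(\frac{C}{2\beta}+C^2\Big)g.$$

By (ii) these agree for all $u$ and $g$. Hence $C^2=C/(2\beta)$, which gives $B=\beta\,\mathrm{Id}$. So $\beta$ is real and positive, and the lemma holds with $c_k=2\beta$. ∎

### EC.1.4. Proof of Theorem 1

**Step 1: Sufficiency.** For a cost of Kelly type, $H$ is block diagonal. Let $g_k=\nabla_{y_k}\ell$. The $k$th block of $H$ is $g_kg_k^\top/c_k$, plus the term $(c_k'/c_k)g_k$ when $d_k=1$. At an optimum the mean gradient vanishes, so $I_{\mathbb P}$ has blocks $J_{kk}/c_k$. Hence $\kappa=\sum_kd_kc_k$.

For a cost of least-squares type, $I_{\mathbb P}=2\rho\,\mathrm{Id}$ and $J_{\mathbb P}=4\operatorname{Cov}(t)$. Stationarity gives $y-\mathbb E[t]=-\sigma\nabla R/2$, so

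$$z=\sigma\big(\operatorname{Tr}\operatorname{Cov}(t)+\tfrac14\|\nabla R\|^2\big)+R.$$

This proves (2) and shows that (b) implies (a).

**Step 2: An invariant form of (3).** From now on assume (a). Under a change of coordinates, $g$ transforms linearly, and $H$ transforms as a tensor up to a term linear in $g$. By uniqueness of coefficients, $S$, $M$, $G$ and $b$ are tensor fields, and $\Gamma$ gives the Christoffel symbols of a torsion-free connection $D$. Equation (3) becomes

$$D_ig_j=Q(g)_{ij}+M_{ij}.\tag{EC.3}$$

By Assumption 2, a polynomial identity of degree at most three that holds for all gradients at a point holds for all $g\in\mathbb R^d$. We may then separate it by degree.

**Step 3: The set $U_L=\{M\neq0\}$, pointwise analysis.** Fix a point of this open set. Choose linear coordinates in which $S(J_0)+M=\mathrm{Id}$. Let $\Delta\in\mathbb S$ satisfy $\langle G,\Delta\rangle=0$, and put $X=S(\Delta)$. By (L), for small $r$ and $s$,

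$$\operatorname{Tr}[(\mathrm{Id}+rX+sM)^{-1}(J_0+r\Delta)]\quad\text{does not depend on }r.\tag{EC.4}$$

As a function of $s$, this trace equals $\sum_iw_i(r)/(1+s\nu_i(r))$. Here $w_i(r)>0$, and the $\nu_i(r)$ are the ordered eigenvalues of $(\mathrm{Id}+rX)^{-1/2}M(\mathrm{Id}+rX)^{-1/2}$. Since the weights are positive, no pole cancels. So the $\nu_i(r)$ lie in a fixed finite set, and by continuity they are constant.

It follows that $\operatorname{Tr}[((\mathrm{Id}+rX)^{-1}M)^2]$ is constant. Its $r^2$ coefficient is

$$2\|XM\|_F^2+\operatorname{Tr}[(XM)^2]\ \ge\ \|XM\|_F^2.$$

Hence $XM=MX=0$, and

$$(\mathrm{Id}+rX+sM)^{-1}=(\mathrm{Id}+rX)^{-1}+(\mathrm{Id}+sM)^{-1}-\mathrm{Id}.$$

The coefficients of $rs$ and $rs^2$ in (EC.4) now give $\langle M,\Delta\rangle=\langle M^2,\Delta\rangle=0$. Thus $M$ and $M^2$ are both nonzero multiples of $G$. So $M=\nu\Pi$ and $G=\alpha\Pi$ for an orthogonal projection $\Pi\ne0$ and nonzero scalars $\nu,\alpha$.

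We have $S(J_0)=\mathrm{Id}-\nu\Pi$, and $S(\Delta)\Pi=0$ whenever $\langle G,\Delta\rangle=0$. Hence, for all $J$,

$$S(J)\Pi=(1-\nu)\frac{\langle G,J\rangle}{\langle G,J_0\rangle}\,\Pi.\tag{EC.5}$$

**Step 4: The cost is of least-squares type on $U_L$.** Differentiate (4) using (EC.3). The terms of degree three, two and one in $g$ give

$$Q(g)Gg=0,\qquad g^\top(D_iG)g=-[Q(g)b]_i,\qquad g_i=2[MGg]_i+(D_ib)^\top g.\tag{EC.6}$$

The first identity and (EC.5) give $\nu=1$. Thus $S(J)\Pi=0$ for all $J$, and $S(J_0)=\mathrm{Id}-\Pi$.

Let the subscript $11$ denote the block on $\ker\Pi$, which may be empty. The trace in (L) equals

$$\operatorname{Tr}[S(J)_{11}^{-1}J_{11}]+\frac{\langle G,J\rangle}{\alpha m}.$$

Choosing $m$ to keep $\langle G,J\rangle/m$ fixed shows that the first term is constant near $J_0$. By Lemma EC.2, $S(J)$ depends only on $J_{11}$.

By Step 3, $G$ is nonzero and semidefinite throughout $U_L$, so its sign is locally constant. Let $g\in\ker G$ at our point, and extend $g$ to a smooth field. The function $g^\top Gg$ has a local extremum there, so $g^\top(D_iG)g=0$. The second identity in (EC.6) gives $Q(g)b=0$ for all $g\in\ker\Pi$. Since $S(J)$ depends only on $J_{11}$, we get $S(J)b=0$ for all $J$.

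Taking $J=J_0$ shows that $b$ lies in the range of $G$. The second identity in (EC.6) now gives $DG=0$. Both conclusions hold throughout $U_L$.

Transport a vector $g\in\ker G$ in parallel along the $i$th coordinate curve. It stays in $\ker G$, so $b^\top g=0$ along the curve, and hence $(D_ib)^\top g=0$. The third identity in (EC.6) gives $g_i=0$. Therefore $\ker G=\{0\}$. We conclude that, on $U_L$,

$$S=0,\qquad M\succ0,\qquad DG=0,\qquad G\text{ is a nonzero multiple of }M^{-1}.$$

Choose scenarios $\xi^0,\dots,\xi^d$ whose gradients at the given point are affinely independent. The functions $\ell(\cdot;\xi^j)-\ell(\cdot;\xi^0)$, $j=1,\dots,d$, form local coordinates $y$. By (EC.3) their covariant Hessians vanish, so $\Gamma=0$ in these coordinates and $G$ is constant. After a linear change of coordinates, $G=\sigma\,\mathrm{Id}/4$ with $\sigma=\pm1$, and $H=M=2\rho(y)\,\mathrm{Id}$.

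Since $H$ does not depend on $\xi$, on a small ball we can write

$$\ell=\phi(y)-2\sigma\,t(\xi)^\top y+\ell_0(\xi).$$

Equation (4) at a single point shows that $\ell_0$ equals $\sigma\|t\|^2$ plus an affine function of $t$. A translation of $y$ removes the linear part. This is the least-squares form.

Outside $U_L$ we have $S(J_0)\succ0$. Hence $U_L=\{S=0\}$, which is closed in $U$. So $U_L$ is a union of components of $U$, and (K) holds on all other components.

**Step 5: Compatibility conditions where (K) holds.** Differentiating (EC.3) gives

$$D_mD_ig_j=\big[(D_mS)(gg^\top)\big]_{ij}+2\,Q\big(g,Q(g)e_m\big)_{ij},$$

where $e_m$ is the $m$th unit vector. By the Ricci identity, $D_mD_ig_j-D_iD_mg_j$ is linear in $g$, with coefficients given by the curvature of $D$. We separate this identity by degree.

The linear terms show that the curvature vanishes. A torsion-free connection with zero curvature has local coordinates in which its Christoffel symbols vanish (Kobayashi and Nomizu 1963). We use such coordinates from now on.

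The quadratic terms show that, for fixed $g$ and $g'$,

$$\partial_u\big[v^\top Q(g,g')w\big]\quad\text{is symmetric in }(u,v,w).\tag{EC.7}$$

The cubic terms give condition (ii) of Lemma 2. Apply that lemma at each point, after a linear change that makes $S(J_0)=\mathrm{Id}$, and then undo the change. This gives

$$S(J)=\sum_{k=1}^K\lambda_k\Pi_kJ\Pi_k^\top,\qquad\lambda_k=1/c_k>0.$$

The $\Pi_k$ are now possibly oblique projections of rank $d_k$, with $\Pi_k\Pi_l=0$ for $k\ne l$ and $\sum_k\Pi_k=\mathrm{Id}$.

**Step 6: The blocks vary smoothly.** The sum $\sum_kd_kc_k=\operatorname{Tr}[S(\mathrm{Id})^{-1}]$ is continuous. Hence the nonzero eigenvalues $\lambda_k$ of $S$ are locally bounded away from zero. The spectral projection $\bar S(J)=\sum_k\Pi_kJ\Pi_k^\top$ associated with them is therefore smooth. So is the matrix $\Omega$ defined by

$$\Omega g=\sum_i\bar S(ge_i^\top+e_ig^\top)e_i=\sum_k(d_k+1)\Pi_kg.$$

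Thus the number of blocks, $K=\operatorname{Tr}[(\Omega-\mathrm{Id})^{-1}]$, is locally constant.

The space $\{Z:ZS(J)\text{ is symmetric for all }J\}$ equals the span of the $\Pi_k$, as one checks in a basis where the $\Pi_k$ are orthogonal. It is the kernel of a smooth family of linear maps and has constant dimension $K$. So it has a smooth local section $Z$ that equals $\sum_kk\,\Pi_k$ at a given point. Near that point, $Z$ has $K$ distinct eigenvalues, and its spectral projections are the $\Pi_k$. Hence the $\Pi_k$ can be labeled smoothly, and the $\lambda_k$ are then smooth as well.

**Step 7: The blocks are constant.** At a fixed point, let $E_k$ and $V_k$ be the ranges of $\Pi_k$ and $\Pi_k^\top$. Fix $k\ne l$ and nonzero vectors $g\in E_k$ and $w\in V_l$. We show that $w^\top(\partial_u\Pi_k)g=0$ for every direction $u$.

First let $u\in V_j$ with $j\neq k$. Choose $v\in V_k$ with $v^\top g\neq0$. The product rule gives

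$$\partial_u[v^\top Q(g)w]=\lambda_k(v^\top g)\,w^\top(\partial_u\Pi_k)g,\qquad \partial_v[u^\top Q(g)w]=0.$$

The claim follows from (EC.7).

Next let $u\in V_k$. Choose $g'\in E_l$ with $w^\top g'\neq0$. Then

$$\partial_u[w^\top Q(g,g')w]=\lambda_l(w^\top g')\,w^\top(\partial_u\Pi_l)g,$$

$$\partial_w[u^\top Q(g,g')w]=\tfrac12\lambda_k(u^\top g)\,w^\top(\partial_w\Pi_k)g'+\tfrac12\lambda_l(w^\top g')\,u^\top(\partial_w\Pi_l)g.$$

Differentiating $\Pi_j^2=\Pi_j$ shows that $\Pi_i(\partial\Pi_j)\Pi_i=0$ for all $i$ and $j$. So the second expression vanishes, and (EC.7) gives $w^\top(\partial_u\Pi_l)g=0$. Differentiating $\Pi_l\Pi_k=0$ gives $w^\top(\partial_u\Pi_k)g=-w^\top(\partial_u\Pi_l)g=0$.

Together with $\Pi_k(\partial\Pi_k)\Pi_k=0$, this proves $(\partial\Pi_k)\Pi_k=0$ for all $k$. For $l\ne k$ it follows that $(\partial\Pi_k)\Pi_l=-\Pi_k(\partial\Pi_l)\Pi_l=0$. Hence each $\Pi_k$ is constant.

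**Step 8: Integration.** After an affine change of coordinates, the $\Pi_k$ are the coordinate projections for $y=(y_1,\dots,y_K)$, and the given point is $y=0$. By (3), the mixed Hessian blocks vanish. On a product of balls we therefore have

$$\ell=\ell_0(\xi)+\sum_k\ell_k(y_k;\xi),\qquad \ell_k(0;\xi)=0,\qquad\nabla^2\ell_k=\lambda_k\nabla\ell_k\nabla\ell_k^\top.$$

For $g\in E_k$, condition (EC.7) reads $(\partial_u\lambda_k)(v^\top g)=(\partial_v\lambda_k)(u^\top g)$ for all $u,v$. So $\nabla\lambda_k$ is a multiple of every nonzero $g\in E_k$. Hence $\lambda_k$ depends only on $y_k$, and it is constant if $d_k\ge2$.

If $d_k\ge2$, then $e^{-\lambda_k\ell_k}$ has zero Hessian and equals $1$ at the origin. So it equals $1+t_k(\xi)^\top y_k$.

If $d_k=1$, use the coordinate $s=\int_0^{y_k}\lambda_k$. The function $q=\partial\ell_k/\partial y_k$ satisfies $dq/ds=q^2$, so $q=-t_k(\xi)/(1+t_k(\xi)s)$. The denominator stays positive because $q$ is finite. Finally, $\partial\ell_k/\partial s=c_kq$.

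In both cases we obtain the Kelly form. ∎

### EC.1.5. Proofs of Corollaries 1–3

*Proof of Corollary 1.* Suppose $\kappa$ is a function of the decision. The decision alone is a blind report, so Lemma EC.3 gives (K) throughout $U$. Steps 5–8 above then give the Kelly form. The sum $\sum_kd_kc_k(y_k)$ is constant on a product neighborhood only if each $c_k$ is constant. The converses follow from (2). ∎

*Proof of Corollary 2.* If $\kappa$ is constant, Corollary 1 gives $p_y=p_0\prod_k(1+t_k^\top y_k)^{c_k}$. Set all blocks but the $k$th to zero, and take a small $y_k\neq0$. Since densities integrate to one,

$$\int p_0\big[(1+t_k^\top y_k)^{c_k}+(1-t_k^\top y_k)^{c_k}-2\big]=0.$$

If $c_k\ne1$, the bracket has one strict sign wherever $t_k^\top y_k\neq0$. Then $t_k^\top y_k=0$ almost everywhere, which contradicts identifiability. So every $c_k$ equals $1$. Conversely, the product form gives $\kappa=d$ by (2). ∎

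*Proof of Corollary 3.* Put $v=\nabla R-g=u'(\xi^\top\theta)\xi$. The map $\xi\mapsto v$ is a local diffeomorphism at $0$, so Assumption 2 holds. Since $U$ is open and nonempty, we can fix a nonzero $\theta\in U$.

Let $k=-u''/(u')^2$. For small $\xi$ we have $H-\nabla^2R=k(\xi^\top\theta)vv^\top$. By (3), this is a polynomial of degree at most two in $v$. It equals $k(0)vv^\top+o(\|v\|^2)$, so it is exactly $k(0)vv^\top$. Hence $(1/u')'=k$ is a positive constant near $0$. Integrating twice gives the claim. ∎

## EC.2. Proofs in Section 3

*Proof of Theorem 2.* Write $F=\{\xi^0,\dots,\xi^N\}$. Use the weights $p=(p_1,\dots,p_N)$ as coordinates, and let $\hat p$ be the corresponding empirical frequencies. Define

$$L_j(\theta)=\ell(\theta;\xi^j)-\ell(\theta;\xi^0),\qquad \Sigma(p)=\operatorname{diag}(p)-pp^\top,$$

$$m_n(p)=\mathbb E_p[L(\hat\theta_n)],\qquad m(p)=L(\theta_p).$$

Then $\mathrm{Bias}_n(p)=-\mathbb E_p[(\hat p-p)^\top L(\hat\theta_n)]$.

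The function $m_n$ is a polynomial in $p$. The score of the sample has coordinates $n(\hat p_j/p_j-\hat p_0/p_0)$, and multiplying the score by $\Sigma(p)$ gives $n(\hat p-p)$. Hence, for every $n$,

$$n\,\mathrm{Bias}_n(p)=-\sum_{i,j}\Sigma_{ij}(p)\,\partial_im_{n,j}(p).\tag{EC.8}$$

Let $g^j=g(\theta_p;\xi^j)$. Implicit differentiation gives $\partial_i\theta_p=-I_p^{-1}(g^i-g^0)$. Moreover, $\sum_{i,j}\Sigma_{ij}(g^i-g^0)(g^j-g^0)^\top=\operatorname{Cov}_p(g)=J_p$. Therefore

$$\kappa(p)=-\sum_{i,j}\Sigma_{ij}(p)\,\partial_im_j(p).\tag{EC.9}$$

(i) The functions $m_n$ are uniformly bounded, and by consistency they converge pointwise to $m$. Integration by parts in (EC.8) gives

$$\int n\,\mathrm{Bias}_n\,\pi\,dp=\sum_{i,j}\int m_{n,j}\,\partial_i(\Sigma_{ij}\pi)\,dp.$$

By dominated convergence, the right side tends to the same expression with $m$ in place of $m_n$. Integrating by parts again and using (EC.9) gives $\int\kappa\,\pi\,dp$.

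(ii) The functions $n\,\mathrm{Bias}_n$ are continuous and converge pointwise. So the relatively closed sets $\{p:\sup_n|n\,\mathrm{Bias}_n(p)|\le j\}$, $j\ge1$, cover $\mathcal P_F$. By Baire's theorem, every nonempty open subset of $\mathcal P_F$ contains a ball on which the sequence is uniformly bounded. On such a ball, dominated convergence and (i) identify the limit with $\kappa$. The two continuous functions thus agree on a dense set, and hence everywhere.

(iii) For SAA, Lemma EC.1 gives $L(\hat\theta_n)=m(\hat p)$ whenever $\hat p$ is near $p$. Since $m$ is smooth and $L$ is bounded, there is a constant $C$ such that, for all samples,

$$\|L(\hat\theta_n)-m(p)-\nabla m(p)(\hat p-p)\|\le C\|\hat p-p\|^2,$$

where $\nabla m$ is the Jacobian. We have $\operatorname{Cov}(\hat p)=\Sigma/n$ and $\mathbb E\|\hat p-p\|^3=O(n^{-3/2})$. With (EC.9), this gives $\mathrm{Bias}_n(p)=\kappa(p)/n+O(n^{-3/2})$. ∎

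*Proof of Corollary 4.* Fix a consistent procedure and $\mathbb P\in\mathcal P$. The pair $(\hat\theta_n,\hat A_o)$ is bounded and converges in probability to $(\theta_{\mathbb P},z_{\mathbb P})$. The displayed condition is therefore equivalent to

$$n\,\mathrm{Bias}_n(\mathbb P)\to c(\theta_{\mathbb P},z_{\mathbb P})\qquad\text{for all }\mathbb P\in\mathcal P.$$

This limit is continuous on each $\mathcal P_F$, and these sets cover $\mathcal P$. By Theorem 2(ii), the limit equals $\kappa$, and Theorem 1 applies. Conversely, SAA is consistent by Lemma EC.1(i), and Theorem 2(iii) gives the required limit. ∎

*Proof of Theorem 3.* If the report determines $\kappa$, Lemma EC.3 gives (3) and (K) at every point of $U$. The coefficients are smooth by the last paragraph of Section EC.1.2. Steps 2 and 5–8 of Section EC.1.4 use only these facts and Assumption 2, and they yield the Kelly form. Conversely, for a cost of Kelly type, (2) shows that $\kappa$ is a function of the decision, which is part of every report. ∎
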